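\documentclass[final,leqno]{siamltex}
\usepackage{amssymb,amsmath}

\title{Lower error bounds for optimal control of elliptic surface PDEs with pointwise bounds on the state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear finite elements for state constrained elliptic control problems on a closed surface converge with order $\frac12$, and with order $\frac32-\frac1s$ up to a logarithm if the optimal right-hand side lies in $W^{1,s}$, $1<s<2$. We show that neither order can be improved. On every smooth closed surface we construct problems whose only nonzero datum is a desired control $u_0$ in $L^2$ or $W^{1,s}$, respectively. For these problems the control, and even the state in $L^2$, converge with exactly these orders, up to logarithmic factors, on all sufficiently fine triangulations with a given quasi-uniformity constant. For the worst case control error we obtain matching bounds without logarithms. For the same model problem and $u_0$ in the unit ball of $L^2$ we also treat all deterministic methods which approximate the adjoint state from $N$ linear functionals of $u_0$. The best worst case error is of order $N^{-1/4}$ if the functionals are fixed in advance, so that finite elements are optimal. It is of order $N^{-1/3}$ if they are chosen adaptively.
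\end{abstract}

\section{Introduction}
Bounds for a concentration on a membrane or an interface lead to control problems for surface PDEs with pointwise state constraints. Ahmad Ali, Hinze and Kr\"oner \cite{AHK} study such a problem for the equation $-\Delta_Sy+y=Bu$ on a closed surface $S$. Here $B$ maps a Hilbert space $U$ into $L^2(S)$, and the cost functional contains an arbitrary desired control $u_0\in U$. Their main theorem states for linear finite elements that
\begin{equation}\label{known}
\|u-u_h\|_U+\|y-y_h\|_{H^1(S)}\le
\begin{cases}
Ch^{\frac12}&\text{in general},\\
Ch^{\frac32-\frac1s}\sqrt{|\log h|}&\text{if }Bu\in W^{1,s}(S),\ 1<s<2.
\end{cases}
\end{equation}
The Euclidean version can be found in \cite[Chapter 3]{HPUU}. Both bounds are square roots of $L^\infty$-estimates for the state equation. We ask whether the square root is caused by the proof, by the method or by the problem.

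We answer this for the model problem with distributed control, no control constraints, desired state zero and the bound $y\le0$.
\begin{itemize}
\item For $u_0$ in the unit ball of $L^2(S)$ or $W^{1,s}(S)$, the worst case control error on every sufficiently fine quasi-uniform mesh is of exact order $h^{1/2}$ or $h^{3/2-1/s}$, respectively (Corollary \ref{cor}). The logarithm in (\ref{known}) can be dropped, also for the general problem with a $C^2$ bound (Theorem \ref{upper}).
\item Up to logarithmic factors, a single $u_0$ attains these orders on all sufficiently fine meshes with a given quasi-uniformity constant. The same holds for the state in the $L^2$-norm, so that no duality argument can raise its order (Theorems \ref{control} and \ref{state}).
\item For $u_0$ in the unit ball of $L^2(S)$, no deterministic method which uses $N$ prescribed linear functionals of $u_0$ approximates $u-u_0$ with a worst case order better than $N^{-1/4}$, which corresponds to $h^{1/2}$. For adaptively chosen functionals the best order is exactly $N^{-1/3}$ (Theorem \ref{info}).
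\end{itemize}
In our examples the optimal state touches the bound at the tips of spikes which are narrower than a triangle. The discrete problem does not see such a spike. If its height is $\varepsilon$, the discrete multiplier is displaced by a distance of about $\sqrt\varepsilon$, and this produces the square root.

Earlier work mostly concerns upper bounds for smoother data in Euclidean domains. In two dimensions the order $1-\epsilon$ is obtained in \cite{DH,Meyer}, the bound $h|\log h|$ in \cite{CMV} and the bound $h|\log h|^{1/2}$ in \cite{BGS}. Estimates for the state in $L^2$ are studied in \cite{NW}. The closest lower bound we know is due to Vierling \cite{V}. He proves an abstract estimate, which under his assumptions gives first order in two dimensions, and shows by an example with an interpolated parabola that its order is optimal. Counterexamples to improved $L^p$-estimates for the classical obstacle problem are given in \cite{CM}. We are not aware of lower bounds matching (\ref{known}), nor of results for arbitrary methods. Our examples need a rough $u_0$, and they say nothing about the logarithms in the first order estimates for bounded controls.

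Section \ref{s2} contains the optimization problem and Section \ref{s3} the notation for surface finite elements. In Section \ref{s4} we prove three $L^\infty$-estimates. The control problem is discretized in Section \ref{s5}. Upper and lower error bounds follow in Sections \ref{s6} and \ref{s7}, and Section \ref{s8} deals with arbitrary methods.

\section{The optimization problem}\label{s2}
Let $S\subset\mathbb R^3$ be a smooth, closed, connected surface. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(S)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(S)$. Let $A=-\Delta_S+1$ and $G=A^{-1}$, so that $\|A\cdot\|$ is an equivalent norm on $H^2(S)$. For a Radon measure $\nu$ the function $G\nu\in L^2(S)$ is defined by
\begin{equation}\label{dual}
(G\nu,A\zeta)=\int_S\zeta\,d\nu\quad\forall\zeta\in H^2(S).
\end{equation}
It satisfies $\|G\nu\|_{W^{1,s}(S)}\le C(s)|\nu|(S)$ for $1<s<2$, see \cite[Theorem 5.1]{AHK}.

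We treat both cases of (\ref{known}) at once. Throughout, $(Z,\beta,q)$ is one of the triples
\[
\big(L^2(S),\,1,\,2\big)\qquad\text{or}\qquad
\Big(W^{1,s}(S),\ 3-\frac2s,\ \frac{2s}{2-s}\Big),\quad 1<s<2.
\]
Then $Z\subset L^q(S)$, $\beta=2-\frac2q\in[1,2)$, and the exponent of $h$ in (\ref{known}) is $\beta/2$.

The problem of \cite{AHK} reads
\begin{equation}\label{P}
\min_{u\in U_{ad}}\ \frac12\|y-y_0\|^2+\frac\alpha2\|u-u_0\|_U^2
\quad\text{s.t.}\quad y=GBu\le b.
\end{equation}
Here $\alpha>0$, $y_0\in H^1(S)$, $u_0\in U$, the operator $B:U\to L^2(S)$ is linear and bounded, and $U_{ad}\subset U$ is closed and convex. It is assumed that $GB\bar u<b$ for some $\bar u\in U_{ad}$. We take $b\in C^2(S)$, because the error analysis, here as in \cite{AHK}, uses the interpolation error of $b$.

By \cite[Theorem 2.1]{AHK}, cf.\ \cite{Casas}, the solution $u$ admits a measure $\mu\ge0$, concentrated on $\{y=b\}$, such that
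\begin{equation}\label{KKT}
p=G(y-y_0)+G\mu,\qquad (p,B(v-u))+\alpha(u-u_0,v-u)_U\ge0\quad\forall v\in U_{ad}.
\end{equation}
By convexity these conditions are also sufficient for a feasible $u$ to be optimal.

Our lower bounds concern the {\em model problem}
\begin{equation}\label{M}
\min_{u\in L^2(S)}\ \frac12\|y\|^2+\frac\alpha2\|u-u_0\|^2\quad\text{s.t.}\quad y=Gu\le0.
\end{equation}
Its solution is positively homogeneous in $u_0$, and (\ref{KKT}) becomes
\begin{equation}\label{KKTM}
\alpha(u_0-u)=p=Gy+G\mu.
\end{equation}
Comparison with the control $0$ gives $\|u-u_0\|\le\|u_0\|$. Since $\mu(S)=(p-y,1)$, we obtain
\begin{equation}\label{apriori}
\mu(S)\le C\|u_0\|,\qquad\|u\|_Z\le C\|u_0\|_Z.
\end{equation}
Conversely, let $y\in H^2(S)$ with $y\le0$, and let $\mu\ge0$ be concentrated on $\{y=0\}$. Then $u=Ay$ solves (\ref{M}), with multiplier $\mu$, for the datum
\begin{equation}\label{datum}
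u_0=Ay+\alpha^{-1}(Gy+G\mu).
\end{equation}

\section{Finite elements and local coordinates}\label{s3}
We fix $\gamma_0>0$. A {\em triangulation of size $h$} is a polyhedral surface $S_h$ with nodes on $S$ which the closest point projection maps bijectively onto $S$. Its triangles have diameter at most $h$ and contain discs of diameter $\gamma_0h$. We always assume that $h$ is small, and we identify functions on $S_h$ with their lifts to $S$. Positive constants are denoted by $c$ and $C$. They depend on the triangulation only through $\gamma_0$.

Let $X_h$ be the space of continuous, piecewise linear functions and $I_h$ the nodal interpolation. We set
\[
a(v,w)=\int_S\nabla v\cdot\nabla w+vw,\qquad
a_h(v,w)=\int_{S_h}\nabla v\cdot\nabla w+vw
\]
and $(v,w)_h=\int_{S_h}vw=(\theta_hv,w)$. The operator $G_h:L^2(S)\to X_h$ is defined by
\[
a_h(G_hf,\varphi)=(f,\varphi)_h\quad\forall\varphi\in X_h.
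\]
We use the usual interpolation and inverse estimates and the following facts, see \cite{Dziuk} and \cite[Section 3]{AHK}:
\begin{gather}
\|\theta_h-1\|_\infty\le Ch^2,\qquad|a(v,w)-a_h(v,w)|\le Ch^2\|v\|_{H^1}\|w\|_{H^1},\label{geom}\\
\|(G-G_h)f\|+h\|(G-G_h)f\|_{H^1}\le Ch^2\|f\|.\label{L2}
\end{gather}
Furthermore, the $a$-orthogonal projection $R_h$ onto $X_h$ is bounded in $W^{1,m}(S)$, $2\le m<\infty$, uniformly in $h$. See \cite[Theorem 3.2]{Demlow} and \cite[Section 3.4]{BKL}.

We fix a chart which identifies an open subset of $S$ with $\mathbb R^2$. Distances, affine functions, derivatives $D^j$ and the closed discs $D(x,r)$ refer to these coordinates. All discs below lie in $D(0,10)$. We choose a smooth $\chi:\mathbb R^2\to[0,1]$ with $\chi=1$ on $D(0,1)$ and $\chi=0$ outside $D(0,2)$, and we put $\chi_{x,r}=\chi((\cdot-x)/r)$.

If $\psi$ is supported in a disc of radius $2r\le2$ and $|D^j\psi|\le\kappa r^{-j}$ for $0\le j\le4$, then
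\begin{equation}\label{scale}
\|A\psi\|\le C\kappa r^{-1},\qquad\|A\psi\|_Z\le C\kappa r^{-\beta},\qquad\|A^2\psi\|\le C\kappa r^{-3}.
\end{equation}
By the Bramble--Hilbert lemma, for $w\in H^2(S)$ and each disc there is an affine function $l$ with
\begin{equation}\label{BH}
\|w-l\|_{L^\infty(D(x,r))}\le Cr\|D^2w\|_{L^2(D(x,r))}.
\end{equation}

\section{Some $L^\infty$-estimates}\label{s4}
The first estimate is standard.

\begin{lemma}\label{Lq}
For $2\le m<\infty$ and $f\in L^m(S)$ there holds
\[
\|(G-G_h)f\|_\infty\le C(m)h^{2-\frac2m}\|f\|_{L^m}.
\]
For fixed $f$ the left-hand side is $o(h^{2-2/m})$.
\end{lemma}

\begin{proof}
Let $z=Gf$, so that $\|z\|_{W^{2,m}}\le C\|f\|_{L^m}$. The stability of $R_h$ gives $\|z-R_hz\|_{W^{1,m}}\le Ch\|f\|_{L^m}$. From
\[
(z-R_hz,g)=a(z-R_hz,Gg-I_hGg),\qquad g\in L^{m/(m-1)}(S),
\]
we obtain $\|z-R_hz\|_{L^m}\le Ch^2\|f\|_{L^m}$. For $\varphi\in X_h$ we have
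\[
a(R_hz-G_hf,\varphi)=((1-\theta_h)f,\varphi)+(a_h-a)(G_hf,\varphi),
\]
so that $\|R_hz-G_hf\|_{H^1}\le Ch^2\|f\|$ by (\ref{geom}). Hence $\|I_hz-G_hf\|_{L^m}\le Ch^2\|f\|_{L^m}$. An inverse estimate and $\|z-I_hz\|_\infty\le Ch^{2-2/m}\|z\|_{W^{2,m}}$ prove the first claim. The second follows since $L^{2m}(S)$ is dense in $L^m(S)$.
\end{proof}

Next we show that the discrete equation does not see a narrow spike, wherever the spike is located relative to the nodes.

\begin{lemma}\label{spike}
Let $0<\ell\le h$. Let $\psi$ be smooth and supported in a disc of radius $2\ell$, with $|D^j\psi|\le\kappa\ell^{-j}$ for $0\le j\le2$. Then
\[
\|G_hA\psi\|_\infty\le C\kappa\,(\ell/h+h)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=1$ and $\xi=G_hA\psi$. We have $\|\psi\|+\|\psi\|_{W^{1,1}}\le C\ell$ and $\|A\psi\|_{L^1}\le C$. An inverse estimate yields
\[
ch^2\|\xi\|^2_{W^{1,\infty}}\le a_h(\xi,\xi)=a(\psi,\xi)+((\theta_h-1)A\psi,\xi)\le C(\ell+h^2)\|\xi\|_{W^{1,\infty}}.
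\]
For $f\in L^2(S)$, Lemma \ref{Lq} with $m=2$ gives
\[
(f,\xi)_h=(A\psi,G_hf)_h=(A\psi,\theta_hG_hf-Gf)+(\psi,f)\le Ch\|f\|,
\]
and thus $\|\xi\|\le Ch$. Finally, $|\xi|\ge\frac12\|\xi\|_\infty$ on a geodesic ball of radius $c\|\xi\|_\infty/\|\xi\|_{W^{1,\infty}}$. Therefore
\[
\|\xi\|_\infty^2\le C\|\xi\|\,\|\xi\|_{W^{1,\infty}}\le C(\ell/h+h).
\]
\end{proof}

The last lemma separates different spikes from each other. It is an interior estimate in the sense of \cite{NS}, with superapproximation in the form of \cite{DGS}.

\begin{lemma}\label{far}
Let $t<2$. Let $\psi\in H^2(S)$ vanish on $D(x,5\rho)$, where $\rho\le1$ and $h/\rho$ is sufficiently small. Then
\[
\|G_hA\psi\|_{L^\infty(D(x,\rho))}\le C(t)\rho^{-1}h^t\|A\psi\|.
\]
\end{lemma}

\begin{proof}
Let $\xi=G_hA\psi$, $\omega=\chi_{x,2\rho}$ and $\Omega=D(x,5\rho)$. By (\ref{L2}),
\[
\|\xi\|_{L^2(\Omega)}\le\|\xi-\psi\|\le Ch^2\|A\psi\|.
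\]
All triangles which meet the support of $\omega$ lie in $\Omega$. Hence $a_h(\xi,I_h(\omega^2\xi))=0$, and
\[
a_h(\omega\xi,\omega\xi)=a_h\big(\xi,\omega^2\xi-I_h(\omega^2\xi)\big)+\int_{S_h}\xi^2|\nabla\omega|^2.
\]
On each flat triangle $\tau$ the function $\xi$ is linear. Thus $h\|\xi\|_{H^1(\tau)}\le C\|\xi\|_{L^2(\tau)}$ and
\[
\begin{aligned}
\|\omega^2\xi-I_h(\omega^2\xi)\|_{H^1(\tau)}&\le Ch|\omega^2\xi|_{H^2(\tau)}\\
&\le Ch\big(\rho^{-1}\|\nabla(\omega\xi)\|_{L^2(\tau)}+\rho^{-2}\|\xi\|_{L^2(\tau)}\big).
\end{aligned}
\]
Summation and Young's inequality give $\|\omega\xi\|_{H^1}\le C\rho^{-1}\|\xi\|_{L^2(\Omega)}$. We have $\omega=1$ on all triangles which meet $D(x,\rho)$. An inverse estimate and the embedding $H^1\subset L^m$ therefore yield
\[
\|\xi\|_{L^\infty(D(x,\rho))}\le Ch^{-\frac2m}\|\omega\xi\|_{L^m}\le C(m)\rho^{-1}h^{2-\frac2m}\|A\psi\|
\]
for every $2\le m<\infty$.
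\end{proof}

\section{Finite element discretization of the optimization problem}\label{s5}
As in \cite{AHK}, problem (\ref{P}) is approximated by
\begin{equation}\label{Ph}
\min_{u\in U_{ad}}\ \frac12(y_h-y_0,y_h-y_0)_h+\frac\alpha2\|u-u_{0,h}\|_U^2
\quad\text{s.t.}\quad y_h=G_hBu\le I_hb.
\end{equation}
Here $\|u_0-u_{0,h}\|_U\le C_0h$ with a fixed constant $C_0$. The choice $u_{0,h}=u_0$ is allowed.

By \cite[Lemmas 6.1 and 6.2]{AHK} there are, for small $h$, a unique solution $u_h$, a function $p_h\in X_h$ and a measure $\mu_h\ge0$, concentrated on the nodes with $y_h=b$, such that
\begin{equation}\label{KKTh}
\begin{gathered}
a_h(\varphi,p_h)=(y_h-y_0,\varphi)_h+\int_S\varphi\,d\mu_h\quad\forall\varphi\in X_h,\\
(p_h,B(v-u_h))_h+\alpha(u_h-u_{0,h},v-u_h)_U\ge0\quad\forall v\in U_{ad},
\end{gathered}
\end{equation}
and $\|u_h\|_U+\mu_h(S)\le C$. We insert $\varphi=G_hf$ with $f\in L^2(S)$ and use (\ref{geom}) and Lemma \ref{Lq} with $m=2$. This gives
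\begin{equation}\label{ph}
\|\theta_hp_h-G(y_h-y_0)-G\mu_h\|\le Ch.
\end{equation}

For the model problem we have $y_h\le0$ on all of $S$, and
\[
\alpha(u_{0,h}-u_h)=\theta_hp_h,\qquad\|u_h-u_{0,h}\|\le\|u_{0,h}\|,\qquad\mu_h(S)=(p_h-y_h,1)_h.
\]
So the constants above are uniform for bounded $\|u_0\|$. From (\ref{KKTM}) and (\ref{ph}) we get
\begin{equation}\label{relation}
\big\|\alpha(u_h-u)-G(y-y_h)-G(\mu-\mu_h)\big\|\le Ch.
\end{equation}
Since $\|y-y_h\|\le\|u-u_h\|+Ch^2$, this implies
\begin{equation}\label{mult}
\|G(\mu-\mu_h)\|\le C(\|u-u_h\|+h).
\end{equation}

\section{Error estimates from above}\label{s6}
The argument of \cite{AHK,HPUU}, combined with Lemma \ref{Lq}, gives (\ref{known}) without the logarithm.

\begin{theorem}\label{upper}
Let $u$ and $u_h$ solve (\ref{P}) and (\ref{Ph}), and let $Bu\in Z$. Then
\[
\|u-u_h\|_U+\|y-y_h\|_{H^1}\le Ch^{\beta/2},
\]
and for fixed data the left-hand side is $o(h^{\beta/2})$. For the model problem, $C$ is uniform for $u_0$ in bounded subsets of $Z$.
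\end{theorem}

\begin{proof}
Let $d=u_h-u$, $w=GBd$ and $e=(G_h-G)Bu_h$, so that $y_h-y=w+e$. We add the variational inequalities in (\ref{KKT}) and (\ref{KKTh}) and use (\ref{ph}) to obtain
\[
\alpha\|d\|_U^2\le-(w+e,w)+\int_S(y_h-y-e)\,d(\mu-\mu_h)+Ch\|d\|_U.
\]
The first term is at most $\frac14\|e\|^2\le Ch^4$. Moreover,
\[
\int_S(y_h-y)\,d\mu\le\int_S(I_hb-b)\,d\mu\le Ch^2,\qquad
\int_S(y_h-y)\,d\mu_h=\int_S(b-y)\,d\mu_h\ge0,
\]
and $\|e\|_\infty\le\|(G-G_h)Bu\|_\infty+Ch\|d\|_U$. Hence
\[
\|d\|_U^2\le Ch^2+C\|(G-G_h)Bu\|_\infty.
\]
We also have $\|y-y_h\|_{H^1}\le C(\|d\|_U+h)$. The claims follow from Lemma \ref{Lq} with $m=q$ and from (\ref{apriori}).
\end{proof}

\section{Error estimates from below}\label{s7}
From now on we consider the model problem (\ref{M}). In this section the constants, and the meaning of ``small $h$'', depend only on $S$, $\alpha$, $Z$, $\gamma_0$ and $C_0$. We denote by $k(h)$ the integer $k$ with $2^{-k}\le h<2^{1-k}$.

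\begin{theorem}\label{control}
Let $(t_k)_{k\ge1}$ satisfy $t_k\ge k^{-2}$ and $\sum_kt_k\le3$. Then there is $u_0\in Z$ with $\|u_0\|_Z+\|u\|_Z\le C$ such that, for every triangulation of small size $h$,
\[
\|u-u_h\|\ge c\,t_{k(h)}\,h^{\beta/2}.
\]
In particular, $\|u-u_h\|\ge ch^{\beta/2}|\log h|^{-2}$.
\end{theorem}

\begin{theorem}\label{state}
There is $u_0\in Z$, with $u\in Z$, such that, for every triangulation of small size $h$,
\[
\|y-y_h\|\ge ch^{\beta/2}|\log h|^{-6-8q}.
\]
\end{theorem}

Both proofs use the following construction. Let $(t_k)$ be as in Theorem \ref{control}, and set
\[
x_k=(k^{-1},0),\qquad\rho_k=k^{-4q},\qquad\varepsilon_k=t_k2^{-k\beta},\qquad\ell_k=\sigma2^{-k},
\]
where $\sigma\in(0,\frac12]$ will be fixed below. We only use indices $k\ge k_0$, where $k_0=k_0(\beta)$ is so large that the discs $D(x_k,5\rho_k)$ are disjoint and
\begin{equation}\label{k0}
2^{-k}\le k^{-4}2^{-k\beta/2},\qquad2^{1-k\beta/2}\le\rho_k.
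\end{equation}
Let $\Phi_k\ge0$ be smooth functions, supported in $D(x_k,2\rho_k)$, with
\begin{equation}\label{H}
\begin{gathered}
\|A\Phi_k\|_Z\le Ct_k,\qquad\|A\Phi_k\|_\infty\le Ck^6,\\
|D^j\Phi_k|\le C\varepsilon_k2^{jk}\quad\text{on }D(x_k,2^{-k}),\quad0\le j\le4.
\end{gathered}
\end{equation}
We define the spikes $\psi_k=\Phi_k\chi_{x_k,\ell_k}$ and put
\[
y=\sum_{k\ge k_0}(\psi_k-\Phi_k),\qquad\mu=\sum_{k\ge k_0}t_k\delta_{x_k}.
\]
We have $|D^j\psi_k|\le C\varepsilon_k\ell_k^{-j}$ with $C$ independent of $\sigma$. So (\ref{scale}) gives $\|A\psi_k\|_Z\le C\sigma^{-\beta}t_k$, and the series for $u=Ay$ converges in $Z$. Clearly $y\le0$ and $y(x_k)=0$. Hence $u$ solves (\ref{M}) for the datum (\ref{datum}), and $\|u_0\|_Z+\|u\|_Z\le C\sigma^{-\beta}$.

\begin{lemma}\label{profile}
The number $\sigma$ can be fixed in such a way that, for small $h$, $k=k(h)$ and $w=G(u_h-u)$,
\[
|y_h+\Phi_k-w|\le\varepsilon_k/20\quad\text{on }D(x_k,\rho_k).
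\]
\end{lemma}

\begin{proof}
We write
\[
y_h+\Phi_k-w=G_hA\psi_k+(G_h-G)(u_h-u)+(G-G_h)A\Phi_k+G_hA\sum_{j\ne k}(\psi_j-\Phi_j).
\]
By Lemma \ref{spike} the first term is bounded by $C\varepsilon_k(\sigma+h)^{1/2}$ with $C$ independent of $\sigma$. We fix $\sigma$ such that this is at most $\varepsilon_k/40$ for $h\le\sigma$.

Let $t=1+\beta/2\in(\beta,2)$. The second term is bounded by $Ch\|u-u_h\|\le Ch^t$, by Lemma \ref{Lq} and Theorem \ref{upper}. The third is bounded by $Ck^6h^t$, by Lemma \ref{Lq} and (\ref{H}). On $D(x_k,\rho_k)$ the fourth is bounded by $Ck^{4q}h^t$, by Lemma \ref{far}. Since $\varepsilon_k\ge ck^{-2}h^\beta$ and $t>\beta$, the sum of these three bounds is at most $\varepsilon_k/40$ for small $h$.
\end{proof}

The next lemma produces the square root. It does not refer to finite elements.

\begin{lemma}\label{ring}
Let $z\in C^0(S)$ with $z\le0$, and let $w\in H^2(S)$. Let $\mu,\nu\ge0$ be Radon measures, with $\nu$ concentrated on $\{z=0\}$. Suppose that $\varepsilon>0$, $0<r\le1$ and
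\[
|z+\varepsilon\chi_{x,r}-w|\le\varepsilon/4\quad\text{on }D(x,2r).
\]
Then
\[
\|Aw\|+\|G(\mu-\nu)\|\ge c\min\big\{\varepsilon/r,\ r\mu(\{x\})\big\}.
\]
\end{lemma}

\begin{proof}
By (\ref{BH}) there is an affine $l$ with $|w-l|\le Cr\|Aw\|$ on $D(x,2r)$. If this bound exceeds $\varepsilon/8$, we are done. Otherwise $|z+\varepsilon\chi_{x,r}-l|\le3\varepsilon/8$ on $D(x,2r)$. On the boundary of this disc $\chi_{x,r}=0$ and $z\le0$. So $l\le3\varepsilon/8$ on the boundary, and hence in the whole disc. On $D(x,r)$ we conclude that
\[
z\le-\varepsilon+l+3\varepsilon/8\le-\varepsilon/4.
\]
Thus $\nu(D(x,r))=0$, and (\ref{dual}) and (\ref{scale}) give
\[
\mu(\{x\})\le\int_S\chi_{x,r/2}\,d(\mu-\nu)\le Cr^{-1}\|G(\mu-\nu)\|.
\]
\end{proof}

{\em Proof of Theorem \ref{control}.}
We choose $r_k=2^{-k\beta/2}$ and $\Phi_k=\varepsilon_k\chi_{x_k,r_k}$. Since $2^{-k}\le r_k\le\rho_k/2$ and $\varepsilon_kr_k^{-2}=t_k$, the conditions (\ref{H}) hold. Let $k=k(h)$. By Lemma \ref{profile} we may apply Lemma \ref{ring} with $z=y_h$, $\nu=\mu_h$ and $w=G(u_h-u)$. We have
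\[
\varepsilon_k/r_k=r_k\mu(\{x_k\})=t_k2^{-k\beta/2}.
\]
Together with (\ref{mult}) this yields $\|u-u_h\|+h\ge ct_kh^{\beta/2}$. For small $h$ the summand $h$ can be absorbed, because $t_k\ge k^{-2}$ and $\beta<2$. \hfill$\Box$

\medskip
To obtain a large error in the state we force the multiplier to move in one direction.

\medskip
{\em Proof of Theorem \ref{state}.}
We choose $t_k=k^{-2}$ and
\[
r_k=k^{-4}2^{-k\beta/2},\qquad x_k'=x_k+(r_k,0),\qquad\Phi_k(x)=k^6|x-x_k'|^2\chi_{x_k,\rho_k}(x).
\]
Then $k^6r_k^2=\varepsilon_k$, and $2^{-k}\le r_k\le\rho_k/2$ by (\ref{k0}). From (\ref{scale}) we get
\[
\|A\Phi_k\|_Z\le Ck^6\rho_k^{2-\beta}=Ck^{-2}.
\]
The other conditions in (\ref{H}) follow by differentiation. Let $k=k(h)$ and $w=G(u_h-u)$.

We claim that, for small $h$, every $x\in D(x_k,\rho_k)$ with $y_h(x)=0$ satisfies $d:=|x-x_k'|<r_k/2$. Since $y_h(x_k')\le0$ and $\Phi_k(x_k')=0$, Lemma \ref{profile} gives
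\[
k^6d^2\le w(x)-w(x_k')+\varepsilon_k/10.
\]
Suppose that $d\ge r_k/2$. Then $\varepsilon_k/10\le k^6d^2/2$ and $d\ge2^{-k-1}$. For $m\ge4$ the inequalities of Morrey and Sobolev give
\[
|w(x)-w(x_k')|\le Cd^{1-\frac2m}\|w\|_{W^{1,m}}\le Cm\,d^{1-\frac2m}\|Aw\|
\]
with $C$ independent of $m$. We take $m=k$, so that $d^{-2/m}\le8$. By Theorem \ref{upper},
\[
k^22^{-k\beta/2}=k^6r_k\le2k^6d\le Ck\|u-u_h\|\le Ck2^{-k\beta/2}.
\]
This is false for large $k$, which proves the claim.

Now let
\[
\zeta(x)=\big(r_k/2-(x-x_k)\cdot(1,0)\big)\,\chi_{x_k,\rho_k/2}(x).
\]
The claim shows that $\int_S\zeta\,d\mu_h\le0$, whereas $\int_S\zeta\,d\mu=t_kr_k/2$. By (\ref{scale}) we have $\|\zeta\|+\|A\zeta\|\le C$ and $\|A^2\zeta\|\le C\rho_k^{-2}$. Testing (\ref{relation}) with $A\zeta$ gives
\[
\frac{t_kr_k}2\le\int_S\zeta\,d(\mu-\mu_h)\le\alpha(w,A^2\zeta)-(y-y_h,\zeta)+Ch.
\]
Since $\|w\|\le\|y-y_h\|+Ch^2$ by (\ref{L2}), we arrive at
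\[
\|y-y_h\|+h\ge c\rho_k^2t_kr_k=ck^{-6-8q}2^{-k\beta/2}.
\]
Again the summand $h$ can be absorbed. \hfill$\Box$

\medskip
As a consequence, both statements of Theorem \ref{upper} are best possible.

\begin{corollary}\label{cor}
Consider the model problem with $u_{0,h}=u_0$.

(i) For every triangulation of small size $h$,
\[
ch^{\beta/2}\le\sup_{\|u_0\|_Z\le1}\|u-u_h\|\le Ch^{\beta/2}.
\]

(ii) Let a sequence of triangulations with $h\to0$ and numbers $0<\omega(h)\to0$ be given. Then there is $u_0\in Z$ with
\[
\limsup_{h\to0}\frac{\|u-u_h\|}{\omega(h)h^{\beta/2}}=\infty.
\]
\end{corollary}

\begin{proof}
(i) The upper bound is Theorem \ref{upper}. For the lower bound we apply Theorem \ref{control} with $t_{k(h)}=1$ and $t_k=k^{-2}$ otherwise. Then we rescale $u_0$, using that $u$ and $u_h$ are positively homogeneous in $u_0$.

(ii) We choose a subsequence $h_n$ with distinct $k(h_n)$ and $\sum_n\omega(h_n)^{1/2}\le1$. Then we apply Theorem \ref{control} with $t_k=k^{-2}+\omega(h_n)^{1/2}$ for $k=k(h_n)$, and $t_k=k^{-2}$ otherwise.
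\end{proof}

\section{Error estimates for arbitrary methods}\label{s8}
We now consider (\ref{M}) with $\|u_0\|\le1$. The constants depend only on $S$ and $\alpha$. The quantity to be computed is $v=u-u_0=-p/\alpha$.

Following \cite{TWW}, a {\em method with $N$ measurements} evaluates at most $N$ continuous linear functionals $\lambda_1(u_0),\dots,\lambda_N(u_0)$. It returns an element of $L^2(S)$ which is an arbitrary function of these numbers. The method is {\em nonadaptive} if the $\lambda_j$ are fixed, and {\em adaptive} if $\lambda_j$ may depend on the preceding values. Its error is the supremum, over $\|u_0\|\le1$, of the $L^2$-distance between its output and $v$. Let $e_N^{\rm non}$ and $e_N^{\rm ad}$ be the infimum of the errors in the two classes.

The scheme (\ref{Ph}) with $u_{0,h}=u_0$ is nonadaptive with $N=\dim X_h\le Ch^{-2}$, because $u_h-u_0$ depends on $u_0$ only through the load vector. Note that only measurements are counted, not arithmetic operations. Methods which use nonlinear information on $u_0$, such as its local norms, are not covered.

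\begin{theorem}\label{info}
For all $N\ge1$,
\[
cN^{-\frac14}\le e_N^{\rm non}\le CN^{-\frac14},\qquad
cN^{-\frac13}\le e_N^{\rm ad}\le CN^{-\frac13}.
\]
\end{theorem}

For linear problems on a ball, adaption does not improve the order \cite{TWW}. So the gap between the two orders is caused by the state constraint.

We begin by comparing two data $u_0$ and $u_0'$, with solutions $(v,y,\mu)$ and $(v',y',\mu')$. Let
\[
\psi=G(u_0'-u_0),\qquad w=G(v'-v),\qquad\text{so that}\quad y'=y+\psi+w.
\]
By (\ref{KKTM}) we have $\alpha(v'-v)=-G(\psi+w)+G(\mu-\mu')$. This gives
\begin{equation}\label{two1}
\|G(\mu-\mu')\|\le C(\|v'-v\|+\|\psi\|).
\end{equation}
We also test this identity with $v'-v$ and use
\[
\int_S(y'-y)\,d(\mu-\mu')=\int_Sy'\,d\mu+\int_Sy\,d\mu'\le0.
\]
The result is
\begin{equation}\label{two2}
\alpha\|v'-v\|^2\le\frac14\|\psi\|^2+\int_S|\psi|\,d(\mu+\mu').
\end{equation}

The adaptive method places its measurements according to an approximate multiplier. The partition in the next proof is of the type introduced by Birman and Solomyak \cite{BS}.

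\begin{lemma}\label{major}
Let $\nu\ge0$ be a Radon measure with $\nu(S)\le C$, and let $K\in\mathbb N$. Then there is a set $X\subset S$ of at most $CK^3$ points with the following property. For every $\psi\in H^2(S)$ with $\|A\psi\|\le1$ and $\psi=0$ on $X$ there is $W\in H^2(S)$ with
\[
|\psi|\le W,\qquad\|AW\|\le CK^{-1},\qquad\int_SW\,d\nu\le CK^{-2}.
\]
\end{lemma}

\begin{proof}
We cover $S$ by the squares $[0,1]^2$ of finitely many charts. It suffices to find in each chart a set $X$ and a function $W\ge0$ which satisfies the two bounds and majorizes $|\psi|$ on $[0,1]^2$. Afterwards we take the union and the sum.

For a dyadic square $Q$ with center $x_Q$ and side length $\rho_Q$ let $Q^*=D(x_Q,2\rho_Q)$. Starting from $[0,1]^2$, we split a square into four as long as
\[
\rho_Q\,\nu(Q^*)>K^{-3/2}.
\]
The discs $Q^*$ with $\rho_Q=2^{-j}$ have bounded overlap. So at most $\min\{4^j,C2^{-j}K^{3/2}\}$ squares of this size are split. Summation over $j$ shows that the process ends with a partition $\mathcal Q$ of at most $CK$ squares. Let $X$ consist of the vertices of the uniform $K\times K$ grids in the squares $Q\in\mathcal Q$.

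Let $a_Q=\|D^2\psi\|_{L^2(Q)}$, so that $\sum_Qa_Q^2\le C$. The piecewise bilinear interpolant of $\psi$ on the grid in $Q$ vanishes. Hence $|\psi|\le C_1K^{-1}\rho_Qa_Q$ on $Q$, and
\[
W=C_1K^{-1}\sum_{Q\in\mathcal Q}\rho_Qa_Q\,\chi_{x_Q,\rho_Q}
\]
majorizes $|\psi|$ on $[0,1]^2$. The stopping rule and the Cauchy--Schwarz inequality give
\[
\int_SW\,d\nu\le CK^{-5/2}\sum_Qa_Q\le CK^{-2}.
\]
To bound $AW$ we use a standard duality argument with the Hardy--Littlewood maximal function $\mathcal M$. For $0\le g\in L^2(\mathbb R^2)$ we have $\int_{Q^*}g\le C\int_Q\mathcal Mg$. Therefore
\[
\int|AW|\,g\le\frac CK\sum_Q\frac{a_Q}{\rho_Q}\int_{Q^*}g
\le\frac CK\sum_Qa_Q\|\mathcal Mg\|_{L^2(Q)}\le\frac CK\|g\|_{L^2(\mathbb R^2)}.
\]
\end{proof}

{\em Proof of Theorem \ref{info}.}
Both sequences are nonincreasing and bounded by $1$, so it suffices to consider large $N$.

{\em Step 1: Upper bounds.} The bound for $e_N^{\rm non}$ is Corollary \ref{cor}(i) with $Z=L^2(S)$, applied to a sequence of uniformly refined triangulations.

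The adaptive method constructs data $u_0^n$ with $\|u_0^n\|\le1$ and the corresponding solutions $v^n$, $\mu^n$ of (\ref{M}). It starts with $u_0^0=0$. In step $n\ge1$ it takes the set $X$ of Lemma \ref{major} for $\nu=\mu^{n-1}$ and $K=2^n$, which is possible by (\ref{apriori}). It then measures
\[
(Gu_0)(x)=(u_0,G\delta_x),\qquad x\in X.
\]
These numbers determine the orthogonal projection of $u_0$ onto the span of the $G\delta_x$, $x\in X$, and we call this projection $u_0^n$. The first $n$ steps use at most $C8^n$ measurements.

The function $\psi_n=G(u_0^n-u_0)$ vanishes on $X$, and $\|A\psi_n\|\le1$. Let $W$ be its majorant and $E_n=\|v^n-v\|+\|\psi_n\|$. Then $\|\psi_n\|\le\|W\|\le C2^{-n}$. We write
\[
\mu+\mu^n=2\mu^{n-1}+2(\mu-\mu^{n-1})+(\mu^n-\mu).
\]
From (\ref{two2}), (\ref{dual}), (\ref{two1}) and Lemma \ref{major} we obtain
\[
E_n^2\le C4^{-n}+C\int_SW\,d(\mu+\mu^n)\le C4^{-n}+C2^{-n}(E_{n-1}+E_n).
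\]
So $F_n=2^nE_n$ satisfies $F_n^2\le C(1+F_{n-1})$ and $F_0\le C$. By induction $F_n\le C$ for all $n$. This proves $e_N^{\rm ad}\le CN^{-1/3}$.

{\em Step 2: Undetected perturbations.} Let $n=\lceil10\sqrt N\,\rceil$, $M=n^2$ and $\ell=1/(5n)$. Let $x_1,\dots,x_M$ now denote the centers of the cells of the uniform $n\times n$ grid in $[0,1]^2$. The discs $D(x_i,2\ell)$ are disjoint. For $\xi\in\mathbb R^M$ with Euclidean norm $|\xi|$, the function $\Psi_\xi=\sum_i\xi_i\chi_{x_i,\ell}$ therefore satisfies
\begin{equation}\label{Psi}
\|A\Psi_\xi\|\le C|\xi|/\ell,\qquad\|\Psi_\xi\|\le C\ell|\xi|.
\end{equation}
Given $\lambda_1,\dots,\lambda_N$, let $P$ be the orthogonal projection of $\mathbb R^M$ onto
\[
\{\xi:\ \lambda_j(A\Psi_\xi)=0\text{ for }j=1,\dots,N\}.
\]
As in the classical computation of the widths of the octahedron, cf.\ \cite{Pinkus}, we use the trace:
\begin{equation}\label{trace}
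\sum_{i=1}^M(1-P_{ii})\le N\le M/100,\qquad1-P_{ii}=|\mathbf e_i-P\mathbf e_i|^2.
\end{equation}
Here the $\mathbf e_i$ are the unit vectors.

{\em Step 3: Lower bound for nonadaptive methods.} By (\ref{trace}) there is an index $i$ such that $\xi=P\mathbf e_i$ satisfies $|\xi-\mathbf e_i|\le1/10$. Then $|\Psi_\xi-\chi_{x_i,\ell}|\le1/10$ on $S$. Let $r=\sqrt\ell\ge2\ell$. We define $u_0$ by (\ref{datum}) with
\[
y=\ell(\chi_{x_i,\ell}-\chi_{x_i,r}),\qquad\mu=\delta_{x_i},
\]
and put $u_0'=u_0-\ell A\Psi_\xi$. Both data have norm at most $C$, and they give the same measurements. Moreover,
\[
|y'+\ell\chi_{x_i,r}-w|=\ell\,|\chi_{x_i,\ell}-\Psi_\xi|\le\ell/10.
\]
We apply Lemma \ref{ring} with $z=y'$, $\nu=\mu'$ and $\varepsilon=\ell$. In view of (\ref{two1}) and (\ref{Psi}) it gives $\|v'-v\|+\ell^2\ge c\sqrt\ell$. Thus $\|v'-v\|\ge cN^{-1/4}$.

After multiplication by a fixed constant both data lie in the unit ball. The method returns the same output for both, so its error is at least $cN^{-1/4}$.

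{\em Step 4: Lower bound for adaptive methods.} Let $u_0$ be the positive constant with $\|u_0\|=\frac12$. Then $y=0$, and $\mu$ is $\alpha u_0$ times the surface measure. Let $\lambda_1,\dots,\lambda_N$ be the functionals which the method uses for this datum. Let $P$ be as in Step 2, and set $\rho=\ell^{1/3}$.

By (\ref{trace}) at least $M/2$ indices satisfy $P_{ii}\ge\frac12$. Among them we choose a maximal set $I$ with $|x_i-x_j|>4\rho$ for distinct $i,j\in I$. A disc of radius $4\rho$ contains at most $C\rho^2M$ of the points $x_j$, and the discs $D(x_i,2\rho)$, $i\in I$, are disjoint. So the cardinality $K$ of $I$ satisfies
\[
c\rho^{-2}\le K\le C\rho^{-2}.
\]

Let $\xi=P\sum_{i\in I}\sigma_i\mathbf e_i$ with independent, uniformly distributed signs $\sigma_i$. Then $|\xi|^2\le K$. For $i\in I$ the variable $\xi_i-\sigma_iP_{ii}$ is symmetric and independent of $\sigma_i$. Hence $\xi_i\ge\frac12$ with probability at least $\frac14$. We fix the signs such that $\xi_i\ge\frac12$ for at least $K/4$ indices $i\in I$.

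Let $\varepsilon=\kappa\ell\rho=\kappa\rho^4$ and $u_0'=u_0+\varepsilon A\Psi_\xi$. By (\ref{Psi}) the constant $\kappa>0$ can be fixed such that $\|u_0'\|\le1$. By induction over $j$, the method uses the same functionals and obtains the same values for $u_0'$ as for $u_0$. It therefore suffices to show that
\begin{equation}\label{goal}
\eta:=\|v'-v\|\ge c\rho^2,
\end{equation}
since $\rho^2\ge cN^{-1/3}$. Recall that $y'=\varepsilon\Psi_\xi+w\le0$ and $\|Aw\|=\eta$.

By (\ref{BH}) there are affine functions $l_i$ such that $d_i=\|w-l_i\|_{L^\infty(D(x_i,\rho))}$ satisfies
\[
\sum_{i\in I}d_i^2\le C\rho^2\eta^2.
\]
If $d_i>\varepsilon/10$ for more than $K/16$ indices, then $\rho^2\eta^2\ge cK\varepsilon^2\ge c\rho^6$, and (\ref{goal}) holds. So we assume the contrary.

We call a point $x_j$, $1\le j\le M$, {\em high} if $\xi_j>\frac14$. There are at most $16K$ high points. Hence at most $K/16$ of the discs $D(x_i,2\rho)$, $i\in I$, contain more than $256$ of them. There remains a set $I'\subset I$ of at least $K/8$ indices such that $\xi_i\ge\frac12$, $d_i\le\varepsilon/10$, and $D(x_i,2\rho)$ contains at most $256$ high points.

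Let $i\in I'$. From $y'(x_i)\le0$ we get $w(x_i)\le-\varepsilon/2$. On a suitable half of the disc $D(x_i,\rho)$ we have $l_i\le l_i(x_i)$, and there
\[
w\le w(x_i)+2d_i\le-3\varepsilon/10.
\]
For an absolute constant $c_1>0$, this half disc contains $257$ discs of radius $2c_1\rho$ with mutual distances at least $c_1\rho$. For large $N$ we have $4\ell<c_1\rho$, so each $D(x_j,2\ell)$ meets at most one of them. Thus one of these discs, say $D(z_i,2c_1\rho)$, meets no $D(x_j,2\ell)$ with $x_j$ high. On this disc
\[
y'\le\varepsilon/4-3\varepsilon/10<0,
\]
so that $\mu'$ vanishes there.

The function $\zeta=\sum_{i\in I'}\chi_{z_i,c_1\rho}$ satisfies $\int_S\zeta\,d\mu'=0$ and $\int_S\zeta\,d\mu\ge cK\rho^2\ge c$. By (\ref{scale}) we have $\|A\zeta\|\le C\sqrt K/\rho\le C\rho^{-2}$. Now (\ref{dual}), (\ref{two1}) and (\ref{Psi}) give
\[
c\rho^2\le\|G(\mu-\mu')\|\le C(\eta+\varepsilon\|\Psi_\xi\|)\le C(\eta+\rho^6).
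\]
This proves (\ref{goal}) for large $N$. \hfill$\Box$

\end{document}
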